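\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\centerline{{\bf Sharp stability of approximate optimal plans}}
\centerline{{\bf with three or more marginals}}

\vskip .2in
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
We study how regularly an $\eps$-optimal Kantorovich plan can depend on the data of the problem.
For $k\ge 3$ marginals on $[0,1]^d$ and Lipschitz cost functions, the best modulus of continuity
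that can be guaranteed for a selection of such plans is found up to powers of $\log(1/\eps)$.
In particular, the best Lipschitz constant in the Kantorovich metric has order $\eps^{-1-d/2+1/k}$.
For $\eps$-approximate barycenters of three or more measures, the best H\"older constant of order
$\alpha\in[1/2,1]$ is shown to be $\eps^{-(2\alpha-1)d/4+O(1)}$.
The lower bounds hold for all selections, hence for all methods of regularization.
For two marginals the corresponding exponents do not grow with the dimension.

\section{Introduction}

Given Borel probability measures $\mu_1,\ldots,\mu_k$ on a compact metric space $X$, let
$\Pi(\bmu)$, where $\bmu=(\mu_1,\ldots,\mu_k)$, be the set of probability measures on $X^k$ with these marginals.
The Kantorovich problem with a continuous cost function $h$ on $X^k$ is to find
$$
K_h(\bmu)=\min_{\sigma\in\Pi(\bmu)}\int h\,d\sigma .
$$
A plan $\sigma\in\Pi(\bmu)$ is called $\eps$-optimal if its cost is at most $K_h(\bmu)+\eps$.
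The classical case $k=2$ is treated in \cite{V}. An important example with $k\ge3$ is the barycenter
problem of Agueh and Carlier~\cite{AC}.

Suppose that the marginals and the cost function depend on a parameter.
Bogachev and Popova \cite{BP} proved that $\Pi(\bmu)$ is a Lipschitz function of $\bmu$ in the Hausdorff metric
for every~$k$. For $k=2$ they showed that optimal plans may have no continuous selection,
and deduced from Michael's theorem that $\eps$-optimal plans do have one.
Approximate Monge mappings were then considered in~\cite{P}.
Michael's theorem gives no modulus of continuity, so these results leave open how much stability
an error $\eps$ in the cost can buy. We answer this question for $k\ge3$.

The known estimates concern particular selections, mostly the entropic one.
Lipschitz estimates for entropic plans or potentials were obtained in \cite{CL}, \cite{DDD}, and \cite{CCL},
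with constants exponential in the reciprocal of the regularization parameter.
The closest result to ours is due to Eckstein and Nutz \cite[Theorem~3.11]{EN}:
for any number of marginals the entropic plan is H\"older continuous of order $1/2$ in the Kantorovich metric,
with a polynomial constant. Regularized barycenters are studied in \cite{Ch} and quadratic regularization
in~\cite{GN}. Exact barycenters and multimarginal maps are H\"older stable under regularity
assumptions on a marginal, see \cite{CDM} and~\cite{HZ}.
None of this excludes a better method that would be Lipschitz with a moderate constant.
We show that for three marginals in high dimension there is no such method.

Our results are as follows. In the first three items the marginals are measures on $[0,1]^d$, the cost functions are
$1$-Lipschitz, and factors bounded by powers of $\log(1/\eps)$ are omitted.

1. For every $k\ge2$ there is a selection of $\eps$-optimal plans whose modulus of continuity
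in the Kantorovich metric is at most
\begin{equation}\label{Om}
\Omega_\eps(\delta)=\min\Bigl\{1,\ (\delta/\eps)^{\frac12+\frac1{kd}},\ \delta\,\eps^{-1-\frac d2+\frac1k}\Bigr\}
\end{equation}
(see Theorem~\ref{t-up}).

2. For every $k\ge3$ there is a single cost function for which no selection has a better modulus,
for any small $\eps$ and any $\delta$ (see Theorem~\ref{t-low}).

3. For problems with a parameter in a metric space this gives the sharp growth of all H\"older constants.
It is independent of the dimension exactly up to the order $1/2+1/(kd)$ (see Corollary~\ref{c-par}).

4. A similar effect occurs for the quadratic cost. The best H\"older constant of order $\alpha\in[1/2,1]$
of an $\eps$-approximate barycenter of $k\ge3$ measures on the unit ball of $\RR^d$
is $\eps^{-(2\alpha-1)d/4+O(1)}$ as $\eps\to0$, where $O(1)$ is bounded by an absolute constant
(see Theorem~\ref{t-bar}). Thus the order $1/2$ in estimates like that of \cite{EN} cannot be raised
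without a curse of dimensionality.

For comparison, we check that for two marginals on the unit ball the Lipschitz constant can be made
polynomial in $d$ and $1/\eps$ (see Proposition~\ref{p-two}).

The lower bounds come from a transportation problem in which every almost optimal plan
computes the Walsh--Hadamard transform of a vector stored in one of the marginals.
This transform preserves the Euclidean norm, so the errors do not accumulate,
but it multiplies the $l^1$-norm of a coordinate vector in $\RR^n$ by~$\sqrt n$.
That three-index transportation problems can encode linear systems exactly is known, see De Loera and Onn~\cite{DO}.
The cycles used in our encoding are those of the classical reduction to three-dimensional matching~\cite{GJ}.
Lower bounds of other kinds are known for the complexity of computing barycenters \cite{AB}
and for the sensitivity of combinatorial approximation algorithms~\cite{FY}.

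\section{Notation and terminology}

The space $\RR^d$ has the Euclidean norm $|\cdot|$, and the metric on $(\RR^d)^k$ is the sum of the distances
in the factors. We set $Q=[0,1]^d$ and denote the closed unit ball by~$U$.
The set of Borel probability measures on $X$ is denoted by $\PP(X)$. The symbol $\|\cdot\|$
stands for the variation norm of a measure and for the $l^1$-norm of a vector.
The Kantorovich metric is
$$
d_K(\mu,\nu)=\sup\biggl\{\int f\,d(\mu-\nu)\colon f\in{\rm Lip}_1\biggr\}.
$$
By duality it equals the optimal cost for the distance function.
The optimal cost for $|x-y|^2$ is denoted by $W_2^2(\mu,\nu)$.
For tuples we write $d_K(\bmu,\bnu)=\sum_i d_K(\mu_i,\nu_i)$. Throughout,
$$
0<\eps\le 1/3,\qquad \ell=\log(1/\eps).
$$
Positive constants $c$ and $C$ may change from line to line.
They depend only on $k$ and $d$, unless they are declared absolute.

Let $X$ be $Q$ or $U$. An $\eps$-optimal selection for $h$ is any mapping $S\colon\PP(X)^k\to\PP(X^k)$
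such that $S(\bmu)$ is an $\eps$-optimal plan in $\Pi(\bmu)$ for every~$\bmu$. Its modulus of continuity is
$$
\omega_S(\delta)=\sup\{d_K(S(\bmu),S(\bnu))\colon d_K(\bmu,\bnu)\le\delta\}.
$$
Dividing the segment between $\bmu$ and $\bnu$ into equal parts, we see that
\begin{equation}\label{subadd}
\omega_S(\delta)\ge\tfrac12\min(1,\delta/\delta')\,\omega_S(\delta'),\qquad \delta,\delta'>0.
\end{equation}
The function $\Omega_\eps$ in (\ref{Om}) is nondecreasing and concave.
It satisfies $\Omega_\eps(\delta)\ge\min(1,\delta)$ and
$\Omega_\eps(\lambda\delta)\le\lambda\Omega_\eps(\delta)$ for $\lambda\ge1$.

If $\alpha,\alpha'$ are probability vectors and $a,a'\ge0$, then
$a\|\alpha-\alpha'\|\le 2\|a\alpha-a'\alpha'\|$. This has two consequences.
First, for probability measures $\rho,\rho'$ on a product of two finite sets and any versions of
their conditional measures,
\begin{equation}\label{cond}
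\sum_u\rho(u)\,\|\rho(\cdot|u)-\rho'(\cdot|u)\|\le2\|\rho-\rho'\|.
\end{equation}
Second, for nonnegative vectors $u,v$ of equal mass let $u\odot v=u\otimes v/\|u\|$, with $0\odot0=0$.
This measure has marginals $u,v$, and
\begin{equation}\label{prod}
\|u\odot v-u'\odot v'\|\le\|u-u'\|+2\|v-v'\|.
\end{equation}

We discretize measures by randomly shifted grids, a standard device for the Kantorovich metric (see~\cite{IT}).
Partition $\RR^d$ into cubes of side $s$ and shift the partition by a random vector uniformly distributed modulo~$s$.
Let $\widehat\mu$ be the vector of $\mu$-masses of the cubes.
Points $x,y$ fall into different cubes with probability at most $\sqrt d\,|x-y|/s$, so
\begin{equation}\label{grid}
\EE\|\widehat\mu-\widehat\nu\|\le 2\sqrt d\,s^{-1}d_K(\mu,\nu).
\end{equation}
For a probability measure $\pi$ on $k$-tuples of cubes set
$$
L_{\bmu}\pi=\sum\pi(u_1,\ldots,u_k)\,\mu_1(\cdot|u_1)\otimes\cdots\otimes\mu_k(\cdot|u_k),
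$$
where the conditional measure on a null cube is the Dirac measure at its center.
If $\pi\in\Pi(\widehat{\bmu})$, then $L_{\bmu}\pi\in\Pi(\bmu)$.
A cost function $h\in{\rm Lip}_1$ is extended to $(\RR^d)^k$ by projecting each variable onto~$X$,
and $\widehat h$ denotes its values at the centers of the cubes.
If $\pi$ is $\eps'$-optimal for $\widehat h$, then $L_{\bmu}\pi$ is $(\eps'+ks\sqrt d)$-optimal for~$h$.

For plans $\pi\in\Pi(\widehat{\bmu})$ depending measurably on the shift (as all plans below do) we have
\begin{equation}\label{lift}
\EE\, d_K(L_{\bmu}\pi,L_{\bnu}\pi)\le(1+2d)\,d_K(\bmu,\bnu).
\end{equation}
Indeed, the distance on the left is at most $\sum_i\sum_u\mu_i(u)\,d_K(\mu_i(\cdot|u),\nu_i(\cdot|u))$.
Let $\rho$ be an optimal plan for $d_K(\mu_i,\nu_i)$ and let $a_u=\max(\mu_i(u),\nu_i(u))$.
If $a_u>0$, the restriction of $\rho/a_u$ to $u\times u$ can be completed to a coupling of the two conditional measures.
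Hence the corresponding term is at most
$$
\int_{u\times u}|x-y|\,d\rho+s\sqrt d\,\bigl(a_u-\rho(u\times u)\bigr).
$$
The sum of the numbers $a_u-\rho(u\times u)$ is at most twice the $\rho$-measure of the pairs
lying in different cubes. Taking expectations gives~(\ref{lift}).

\section{Main results}

The upper bound needs two lemmas. The first one combines entropic regularization with
Gaussian perturbation of the objective, which is familiar from online optimization (see~\cite{ALST}).

\begin{lemma}\label{l-min}
Let $Z$ be a set of $M$ points, let $P_j\colon Z\to Z_j$, $1\le j\le J$, be mappings to sets of $M_j$ points,
and let $\|m\|_j=\|m\circ P_j^{-1}\|$ for signed measures $m$ on~$Z$. Fix $\eta>0$.
To every continuous convex function $F$ on $\PP(Z)$ one can assign $\pi[F]\in\PP(Z)$ in such a way that
$$
F(\pi[F])\le\min F+C\eta(J+\log M)
$$
with an absolute constant $C$, and, for $\Delta=\sup|F-F'|$,
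$$
\|\pi[F]-\pi[F']\|\le\sqrt{2\Delta/\eta},\qquad
\|\pi[F]-\pi[F']\|_j\le\sqrt{M_j}\,\Delta/\eta .
$$
If $F-F'$ is linear, then $\|\pi[F]-\pi[F']\|\le\Delta/\eta$.
\end{lemma}
\begin{proof}
Take independent standard Gaussian vectors $g_j\in\RR^{Z_j}$ and set $G=\sum_j g_j\circ P_j$.
Let $\pi_g$ and $V(g)$ be the minimizer and the minimum of
$$
F(\pi)+\eta\int G\,d\pi+\eta\sum_z\pi(z)\log\pi(z),
$$
and let $\pi[F]=\EE\pi_g$. We have $F(\pi_g)\le\min F+\eta\log M+2\eta\max|G|$ and
$\EE\max|G|\le\sqrt{2J\log(2M)}$, so the first assertion follows from Jensen's inequality.

Let $\pi_g'$ and $V'$ correspond to~$F'$. By Pinsker's inequality the minimized functions are
$\eta$-strongly convex in the variation norm. Therefore,
$$
\eta\|\pi_g-\pi_g'\|^2\le(F-F')(\pi_g')-(F-F')(\pi_g).
$$
The right-hand side is at most $2\Delta$, and at most $\Delta\|\pi_g-\pi'_g\|$ in the linear case.
This proves both bounds in the variation norm.

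The function $V$ is concave and Lipschitz, and its gradient in $g_j$ is $\eta\,\pi_g\circ P_j^{-1}$.
Gaussian integration by parts gives
$$
\eta\,(\pi[F]-\pi[F'])\circ P_j^{-1}=\EE[(V-V')g_j].
$$
Since $|V-V'|\le\Delta$, the Euclidean norm of this vector is at most $\Delta$ by Bessel's inequality.
Hence its $l^1$-norm is at most $\sqrt{M_j}\,\Delta$.
\end{proof}

The second lemma corrects the marginals of a plan by gluing, as in \cite[Theorem~3.1]{BP} and \cite[Lemma~3.2]{EN},
but does so in a Lipschitz way. Let $\mathcal W$ be the set of words of length $J$ in a finite alphabet.
For a signed measure $m$ on $\mathcal W$ or $\mathcal W^k$, let $\|m\|_j$ be the norm of its image under truncation
of all words to their first $j$ letters, and let
$$
\|m\|_*=\sum_{j=1}^J2^{-j}\|m\|_j .
$$
The marginals of $\pi\in\PP(\mathcal W^k)$ are denoted by $\pi_i$.

\begin{lemma}\label{l-glue}
For $\pi\in\PP(\mathcal W^k)$ and $\bp\in\PP(\mathcal W)^k$ one can define $\mathcal R(\pi,\bp)\in\Pi(\bp)$ so that,
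with an absolute constant $C$,
$$
\|\mathcal R(\pi,\bp)-\pi\|_*\le C\sum_i\|\pi_i-p_i\|_*,
$$
$$
\|\mathcal R(\pi,\bp)-\mathcal R(\pi',\bp')\|_*\le Ck\|\pi-\pi'\|_*+C\sum_i\|p_i-p_i'\|_*.
$$
\end{lemma}
\begin{proof}
For distributions $\alpha,\beta$ on the alphabet consider the maximal coupling
$$
\Gamma(\alpha,\beta)={\rm diag}\,\min(\alpha,\beta)+(\alpha-\beta)_+\odot(\beta-\alpha)_+ .
$$
By (\ref{prod}), $\|\Gamma(\alpha,\beta)-\Gamma(\alpha',\beta')\|\le4\|\alpha-\alpha'\|+4\|\beta-\beta'\|$.
For $p\in\PP(\mathcal W)$ let $p(\cdot|u)$ be the distribution of the letter following a prefix~$u$.
Given $p,q\in\PP(\mathcal W)$ and a random word $\xi$ with law $p$, generate a word $\zeta$ letter by letter,
drawing $\zeta_j$ from the conditional measure of
$\Gamma(p(\cdot|\xi_{<j}),q(\cdot|\zeta_{<j}))$ given its first coordinate~$\xi_j$.
The conditional law of $\zeta_{\le j}$ given $\xi$ depends only on $\xi_{\le j}$.
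Hence this coupling $\Gamma$ is the conditional law of $(\xi_j,\zeta_j)$ given $(\xi_{<j},\zeta_{<j})$,
and $\zeta$ has law~$q$.

By (\ref{cond}), the probability that the words first differ in position $j$ is at most $\|p-q\|_j$.
Let $\gamma_j$ be the law of $(\xi_{\le j},\zeta_{\le j})$ and let $\gamma_j'$ correspond to $p',q'$.
Again by (\ref{cond}),
\begin{equation}\label{chain}
\|\gamma_j-\gamma_j'\|\le\|\gamma_{j-1}-\gamma_{j-1}'\|+8\|p-p'\|_j+8\|q-q'\|_j .
\end{equation}

Now draw $k$ words with joint law $\pi$ and apply this procedure to each of them independently,
with the pairs $(\pi_i,p_i)$. Let $\mathcal R=\mathcal R(\pi,\bp)$ be the law of the result,
let $\gamma^i_j$ be the corresponding couplings, and let primes refer to $(\pi',\bp')$. Then
$$
\|\mathcal R-\pi\|_j\le2\sum_i\sum_{r\le j}\|\pi_i-p_i\|_r .
$$
The truncation of $\mathcal R$ is obtained from the truncation of $\pi$ by the product of the conditional
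kernels of the measures $\gamma_j^i$. Replacing these kernels one at a time and using (\ref{cond}), we get
$$
\|\mathcal R-\mathcal R'\|_j\le\|\pi-\pi'\|_j+2\sum_i\|\gamma^i_j-(\gamma^i_j)'\|.
$$
It remains to apply (\ref{chain}) and the inequality
$\sum_j2^{-j}\sum_{r\le j}a_r\le2\sum_r2^{-r}a_r$, valid for $a_r\ge0$.
\end{proof}

\begin{theorem}\label{t-up}
Let $k\ge2$ and $d\ge1$. To all $\bmu\in\PP(Q)^k$ and all $1$-Lipschitz functions $h$ on $Q^k$
one can assign $\eps$-optimal plans $S(\bmu,h)\in\Pi(\bmu)$ such that
$$
d_K(S(\bmu,h),S(\bnu,h'))\le C\ell^3\,\Omega_\eps(d_K(\bmu,\bnu))+C\ell\,\eps^{-1}\sup|h-h'|.
$$
\end{theorem}
\begin{proof}
Let $J$ be the least integer with $k\sqrt d\,2^{1-J}\le\eps/2$, so that $J\le C\ell$.
Let $a$ be uniformly distributed in $[0,1)^d$.
We subdivide the cube $[0,2)^d-a\supset Q$ dyadically $J$ times and identify the resulting cubes with the set
$\mathcal W$ of words of length $J$ in the alphabet $\{0,1\}^d$.

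Suppose that a function $f$ on $\mathcal W^k$ oscillates by at most $C2^{-j}$ when the first $j$ letters
of all words are fixed, for every $j\ge0$. Then $f$ is a constant plus a sum of functions $f_j$, $1\le j\le J$,
where $f_j$ depends on the first $j$ letters and $|f_j|\le 2C2^{-j}$.
This applies to $\widehat h$, and also to the averages of any $1$-Lipschitz function over products of cubes.
Hence
\begin{equation}\label{tree}
\biggl|\int\widehat h\,d(\pi-\pi')\biggr|+d_K(L_{\bnu}\pi,L_{\bnu}\pi')\le C\|\pi-\pi'\|_* .
\end{equation}

For $\bp\in\PP(\mathcal W)^k$ let $b(\bp)\in\RR^N$ be the vector of the numbers $2^{-j}p_i(u)$,
where $i\le k$, $1\le j\le J$, and $u$ runs over the prefixes of length~$j$.
Then $N\le C\eps^{-d}$ and $\|b(\bp)-b(\bp')\|=\sum_i\|p_i-p'_i\|_*$.
For an arbitrary $b\in\RR^N$ set
$$
F_b(\pi)=\int\widehat h\,d\pi+\Lambda\|b(\pi_1,\ldots,\pi_k)-b\|,\qquad \pi\in\PP(\mathcal W^k).
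$$
By (\ref{tree}) and Lemma~\ref{l-glue} we can choose $\Lambda=\Lambda(k,d)$ so that
\begin{equation}\label{penalty}
\int\widehat h\,d\mathcal R(\pi,\bp)\le F_{b(\bp)}(\pi).
\end{equation}
Apply Lemma~\ref{l-min} to the truncation mappings, for which $M_j=2^{jkd}$, with $\eta=c\eps/J$. Let
$$
\overline\pi(b)=\EE_z\,\pi[F_{b+z}],\qquad
S(\bmu,h)=\EE_a\,L_{\bmu}\mathcal R\bigl(\overline\pi(b(\widehat{\bmu})),\widehat{\bmu}\bigr),
$$
where $z$ is uniformly distributed in $[-\eta/N,\eta/N]^N$.

Since $|F_{b+z}-F_b|\le\Lambda\eta$, we have
$F_b(\overline\pi(b))\le\min F_b+C\eta J\le\min F_b+\eps/2$ if $c$ is small.
Also $\min F_{b(\bp)}\le K_{\widehat h}(\bp)$. By (\ref{penalty}) the discrete plan in the definition of $S$
is $\eps/2$-optimal, so $S(\bmu,h)$ is $\eps$-optimal.

Let us estimate the dependence on the marginals. A partial derivative of $\overline\pi$ equals
$N/(2\eta)$ times an average of differences $\pi[F_{b'}]-\pi[F_{b''}]$ with $\|b'-b''\|=2\eta/N$.
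By Lemma~\ref{l-min} these differences have norm at most $2\sqrt{\Lambda/N}$.
Thus $\overline\pi$ is Lipschitz in the $l^1$-norms with constant $\sqrt{\Lambda N}/\eta$.
Set $t=\|b-b'\|/\eta$ and $v=\min(\sqrt t,\sqrt N\,t)$. Together with the other bounds of the lemma this gives
$$
\|\overline\pi(b)-\overline\pi(b')\|_j\le C\min(v,2^{jkd/2}t)\le C2^j\,v^{1-\frac2{kd}}\,t^{\frac2{kd}},
$$
where we used that $kd\ge2$. Summing in $j$ we obtain
$$
\|\overline\pi(b)-\overline\pi(b')\|_*\le CJ\min\bigl\{1,\ t^{\frac12+\frac1{kd}},\ N^{\frac12-\frac1{kd}}t\bigr\}
\le CJ^2\,\Omega_\eps(\|b-b'\|).
$$
Now let $b=b(\widehat{\bmu})$, $b'=b(\widehat{\bnu})$ and $\delta=d_K(\bmu,\bnu)$.
By (\ref{grid}), applied at every level, $\EE_a\|b-b'\|\le CJ\delta$.
Using (\ref{lift}), (\ref{tree}), Lemma~\ref{l-glue} and the concavity of $\Omega_\eps$, we find
$$
d_K(S(\bmu,h),S(\bnu,h))\le CJ\delta+CJ^2\Omega_\eps(CJ\delta)\le CJ^3\Omega_\eps(\delta).
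$$

Finally, replacing $h$ by $h'$ changes $F_b$ by a linear function.
So $\overline\pi(b)$ changes by at most $\sup|h-h'|/\eta$ in variation,
and it remains to apply Lemma~\ref{l-glue} and~(\ref{tree}).
\end{proof}

We turn to the construction behind both lower bounds. Let $k\ge3$. For an integer $T\ge1$ set
$$
I=\{0,1\}^T,\quad n=2^T,\quad R=10T,\quad \theta=10^{-7}T^{-4}.
$$
Let $B_t$ be the operator on $\RR^I=(\RR^2)^{\otimes T}$ acting in the $t$-th factor by the matrix
$\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.
The operator $B_t/\sqrt2$ is orthogonal, and $H=2^{-T/2}B_T\cdots B_1$ is an orthogonal matrix
with entries $\pm n^{-1/2}$. For $x\in\{-1,1\}^I$ consider the following system for $u^0,\ldots,u^T\in\RR^I$:
\begin{equation}\label{sys}
u^0=x,\qquad
\begin{cases}u^t-B_tu^{t-1}=0&\hbox{if $T-t$ is even},\\ B_tu^t-u^{t-1}=0&\hbox{if $T-t$ is odd},\end{cases}
\qquad 1\le t\le T.
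\end{equation}
The two kinds of steps alternate. Hence any number of consecutive steps amounts to an orthogonal operator
multiplied by $2^{-1/2}$, $1$ or $2^{1/2}$, and $u^T=\lambda Hx$ with $\lambda\in\{1,\sqrt2\}$.
The scalar unknowns and the scalar equations are both labelled by pairs $(t,\iota)$, $\iota\in I$.
All nonzero coefficients are $\pm1$. An equation $q$ contains $|q|\le3$ unknowns, and an unknown occurs in
at most four equations. Let $x_q$ be the right-hand side of~$q$.

Let $O$ be the set of all occurrences of unknowns in equations, so that $|O|=n(3T+1)$.
For $o\in O$ let $q(o)$ be its equation and $s(o)$ its coefficient.
Fix a permutation $o\mapsto o'$ of $O$ that cyclically permutes the occurrences of each unknown.
Let $V_i$, $i\ne3$, be copies of $O$, and let $V_3$ be the set of pairs $(q,\pm1)$.
Elements of these sets will be called vertices. The set $E\subset V_1\times\cdots\times V_k$ consists of the points
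$$
e_o^+=\bigl(o,o,(q(o),s(o)),o,\ldots,o\bigr),\qquad
e_o^-=\bigl(o',o,(q(o),-s(o)),o,\ldots,o\bigr).
$$
Put
$$
w=\frac1{2|O|},\qquad \kappa=\frac wR,\qquad\hbox{so that}\quad \frac1{80nT^2}\le\kappa\le\frac1n .
$$
Let $\mu_i^x$ be the uniform distribution on $V_i$ for $i\ne3$, and let
$$
\mu_3^x(q,\pm1)=w|q|\pm\kappa x_q .
$$
Changing the sign of $x_\iota$ moves the mass $2\kappa$ between the two vertices $((0,\iota),\pm1)$
and changes nothing else. We call $x$ admissible if some plan in $\Pi(\bmu^x)$ is concentrated on~$E$.

The unknown $u^T_\iota$ has a single occurrence $o$, in the equation $(T,\iota)$.
We write $e_\iota$ for the corresponding point $e_o^+$ and call its coordinates terminal vertices.
Different points $e_\iota$ differ in every coordinate. They are the only points of $E$
whose first and third coordinates are both terminal.

\begin{proposition}\label{p-had}
Let $\varphi\colon\{-1,1\}^I\to\RR^I$. Suppose that for every admissible $x$ there is $\sigma\in\Pi(\bmu^x)$ with
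$$
\sigma(E)\ge1-\theta,\qquad \sum_{\iota\in I}|\varphi_\iota(x)-\sigma(e_\iota)|\le\theta .
$$
Then there are $x,x'$ differing in one coordinate such that $\|\varphi(x)-\varphi(x')\|\ge\kappa\sqrt n$.
\end{proposition}
\begin{proof}
Suppose first that all components of the solution to (\ref{sys}) lie in $[-R,R]$.
Give the points $e_o^\pm$ the masses $w\pm\kappa u$, where $u$ is the value of the unknown occurring at~$o$.
These masses are nonnegative and define a plan in $\Pi(\bmu^x)$, so $x$ is admissible.
For uniformly distributed $x$, every component is a Rademacher sum with variance at most~$2$.
By Hoeffding's inequality, $x$ fails to be admissible with probability at most
\begin{equation}\label{adm}
2n(T+1)e^{-R^2/4}\le(8R)^{-1}.
\end{equation}

Let $x$ be admissible and let $\sigma$ be as in the hypothesis.
Write $\sigma(e_o^\pm)=w\pm\kappa y_o^\pm$. Then $|y_o^\pm|\le R$, because $0\le\sigma(e_o^\pm)\le2w$.
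Let $\beta_i$ be the marginals of the restriction of $\sigma$ to the complement of $E$, so $\|\beta_i\|\le\theta$.
The first three marginal conditions give
$$
\kappa(y_{o'}^+-y_o^-)=-\beta_1(o'),\qquad \kappa(y_o^+-y_o^-)=-\beta_2(o),
$$
$$
\kappa\sum_{o\colon q(o)=q}s(o)\,y_o^{s(o)}=\kappa x_q-\beta_3(q,1).
$$
Assign to each unknown the value $y_o^+$ for one of its occurrences. This defines vectors $v^0,\ldots,v^T$.
By the first two identities, any number $y_o^\pm$ belonging to this unknown differs from the assigned value
by at most the sum of $(\beta_1+\beta_2)/\kappa$ over the occurrences of the unknown.
Let $r_q$ be the residual of $v$ in the equation~$q$.
Since an unknown occurs in at most four equations, the third identity yields $\sum_q|r_q|\le9\theta/\kappa$.
Also $|r_q|\le3R$, so
$$
\sum_q r_q^2\le 27R\theta/\kappa,\qquad\hbox{where}\quad R\theta/\kappa\le 8\cdot10^{-5}\,n/T .
$$
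The vector $r^t$ of residuals at step $t$ enters $v^T-\lambda Hx$ through an operator of norm at most~$\sqrt2$. Hence
$$
|v^T-\lambda Hx|\le\sqrt2\sum_{t=0}^T|r^t|\le\Bigl(4T\sum_qr_q^2\Bigr)^{1/2}\le\frac{\sqrt n}{10}.
$$

For every $x$ let $f_\iota(x)$ be the point of $[-R,R]$ nearest to $(\varphi_\iota(x)-w)/\kappa$.
For admissible $x$ we have $\|f(x)-v^T\|\le\theta/\kappa$, whence $|f(x)-v^T|^2\le2R\theta/\kappa$.
Thus $|f(x)-\lambda Hx|\le\sqrt n/8$ and $\langle f(x),Hx\rangle\ge7n/8$.
For all other $x$ we have $\langle f(x),Hx\rangle\ge-Rn$.
Let $x^{(\jmath)}$ be $x$ with the sign of $x_\jmath$ changed. By (\ref{adm}),
$$
\frac n2\le\EE\langle f(x),Hx\rangle=\sum_{\iota,\jmath}H_{\iota\jmath}\,\EE[f_\iota(x)x_\jmath]
\le\frac1{2\sqrt n}\sum_{\jmath}\EE\|f(x)-f(x^{(\jmath)})\| .
$$
So $\|f(x)-f(x^{(\jmath)})\|\ge\sqrt n$ for some $x$ and $\jmath$.
This proves the claim, since truncation does not increase distances.
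\end{proof}

\begin{theorem}\label{t-low}
Let $k\ge3$ and $d\ge1$. There are a nonnegative $1$-Lipschitz function $h$ on $Q^k$ and a number $\eps_0>0$
such that, whenever $\eps\le\eps_0$, every $\eps$-optimal selection $S$ for $h$ satisfies
$$
\omega_S(\delta)\ge c\,\ell^{-9-8d}\,\Omega_\eps(\delta)\qquad\hbox{for all }\delta>0.
$$
\end{theorem}
\begin{proof}
Consider all pairs $(j,m)$, where $j$ is an integer, $m\ge2$ is a power of two, and $m^k\le2^j$.
For each pair take the construction above with $n=m^{kd}$, so that $T\le dj$. Set $s_j=2^{-j-k}/(12dj)$.

We place each set $V_i$ in~$Q$. Identify $I$ with the set of tuples $\iota=(\iota_1,\ldots,\iota_k)$,
where $\iota_r\in\{0,\ldots,m-1\}^d$. The $i$-th coordinate of $e_\iota$ is placed at
$$
\frac13\sum_{r=1}^k(2m)^{-r}\iota_{i+r-1}\in[0,1/3]^d,
$$
with indices taken modulo~$k$. For fixed $i$ these points are at least $(2m)^{-k}/3\ge s_j$ apart.
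If $\iota_i\ne\iota_i'$, the two points are at least $1/(12m)$ apart.
The nonterminal vertices are placed at distinct nodes of the grid of mesh $s_j$ in $[2/3,1]^d$.
There is enough room, since $(3s_j)^{-d}\ge4Tn\ge|V_i|$.
Filling the grid along a path through neighboring nodes, we can arrange that each pair of vertices
$((0,\iota),\pm1)$ is at distance~$s_j$. Now distinct vertices of $V_i$ are at least $s_j$ apart,
and every $e_\iota$ is at least $1/(12m)$ away from the other points of~$E$.

Let $\gamma_j=1/(5j^3)$. There are at most $j$ values of $m$ for each $j$, and $\sum_j3j\gamma_j<1$.
Hence we can shrink the configuration $(j,m)$ by the factor $\gamma_j$ and move it to its own subcube of $Q$,
at distance at least $\gamma_j$ from the other subcubes.
Let $h$ be the distance to the union of all the resulting sets~$E$.
On the product $V_1\times\cdots\times V_k$ belonging to $(j,m)$ we have $h=0$ on $E$ and $h\ge\gamma_js_j$ off~$E$.

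Given a small $\eps$, take the largest $j$ with $10^{-7}(dj)^{-4}\gamma_js_j\ge\eps$. Then
$$
k\le j\le C\ell,\qquad \gamma_js_j\le C\ell^4\eps,\qquad 2^{-j}\le C\ell^8\eps .
$$
Fix any pair $(j,m)$ with this~$j$. If $x$ is admissible, then $K_h(\bmu^x)=0$,
so the plan $S(\bmu^x)$ has mass at most $\eps/(\gamma_js_j)\le\theta$ off~$E$.
Let $r=\gamma_j/(24m)$ and
$$
\psi_\iota(y)=\bigl(1-{\rm dist}(y,e_\iota)/r\bigr)_+,\qquad \varphi_\iota(x)=\int\psi_\iota\,dS(\bmu^x).
$$
The functions $\psi_\iota$ are positive on disjoint sets, and on $E$ they are the indicators of the points~$e_\iota$.
Thus $\varphi$ satisfies the hypothesis of Proposition~\ref{p-had}.
Every sum $r\sum\pm\psi_\iota$ is $1$-Lipschitz, so the pair $x,x'$ given by the proposition satisfies
$$
d_K(S(\bmu^x),S(\bmu^{x'}))\ge r\kappa\sqrt n\ge c\,\ell^{-5}n^{-\frac12-\frac1{kd}},
$$
while $d_K(\bmu^x,\bmu^{x'})\le2\kappa\gamma_js_j\le C\ell^4\eps/n$.
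By (\ref{subadd}),
$$
\omega_S(\delta)\ge c\,\ell^{-9}\,\Psi(n),\qquad \Psi(n)=\min(1,n\delta/\eps)\,n^{-\frac12-\frac1{kd}}.
$$

Let $n_*$ be the point of $[1,\eps^{-d}]$ nearest to $\eps/\delta$. Then $\Psi(n_*)$ is one of the three
expressions in~(\ref{Om}). The available values of $n$ form a geometric progression with first term and ratio $2^{kd}$,
whose last term is at least $c\,\ell^{-8d}\eps^{-d}$. So one of them is within a factor $C\ell^{8d}$ of~$n_*$.
For this $n$, the value $\Psi(n)$ is within the same factor of $\Psi(n_*)$, which completes the proof.
\end{proof}

\begin{corollary}\label{c-par}
Let $(\Theta,\varrho)$ be a metric space. Suppose that tuples $\bmu_t\in\PP(Q)^k$ and $1$-Lipschitz
cost functions $h_t$, $t\in\Theta$, satisfy
$$
d_K(\bmu_t,\bmu_s)+\sup|h_t-h_s|\le\varrho(t,s).
$$
Then there are $\eps$-optimal plans $\sigma_t^\eps\in\Pi(\bmu_t)$ such that, for every $\alpha\in(0,1]$,
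$$
d_K(\sigma_t^\eps,\sigma_s^\eps)\le C\ell^3\eps^{-e(\alpha)}\varrho(t,s)^\alpha,\qquad
e(\alpha)=\alpha+\Bigl(d\alpha-\frac d2-\frac1k\Bigr)_+ .
$$
For $k\ge3$ the exponent $e(\alpha)$ cannot be decreased for any $\alpha$, even if $h_t$ does not depend on~$t$.
\end{corollary}
\begin{proof}
The supremum of $\Omega_\eps(\delta)/\delta^\alpha$ is attained at $\delta=\eps$ or $\delta=\eps^{d+1}$
and equals $\eps^{-e(\alpha)}$. Also $\min(1,\delta/\eps)\le(\delta/\eps)^\alpha$, and $d_K$ is bounded.
So we can take $\sigma^\eps_t=S(\bmu_t,h_t)$ from Theorem~\ref{t-up}.
Sharpness follows from Theorem~\ref{t-low} with $\Theta=\PP(Q)^k$.
\end{proof}

The cost function in Theorem~\ref{t-low} was designed for the purpose.
We now show that the same construction can be realized with the quadratic cost.
For $\bmu\in\PP(U)^k$ and a probability measure $\beta$ on $\RR^d$ with finite second moment let
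$$
F_{\bmu}(\beta)=\frac1k\sum_{i=1}^kW_2^2(\beta,\mu_i).
$$
We call $\beta$ an $\eps$-barycenter of $\bmu$ if $F_{\bmu}(\beta)\le\min F_{\bmu}+\eps$.
Let $A_\alpha(\eps)$ be the infimum of the numbers $A$ for which $\eps$-barycenters $\beta(\bmu)$
can be chosen so that
$$
d_K(\beta(\bmu),\beta(\bnu))\le A\,d_K(\bmu,\bnu)^\alpha\qquad\hbox{for all }\bmu,\bnu\in\PP(U)^k .
$$

\begin{theorem}\label{t-bar}
There are absolute constants $C_0$ and $d_0$ with the following property.
Let $k\ge3$ and $1/2\le\alpha\le1$. Then
$$
A_\alpha(\eps)\le C_0\,d\,\ell\,\eps^{-1}\,(C_0/\eps)^{(2\alpha-1)d/4}.
$$
If $d>d_0$ and $a=(C_0kd^4\ell^4\sqrt\eps)^{-1}\ge2$, then
$$
A_\alpha(\eps)\ge\sqrt\eps\;a^{(\alpha-1/2)(d-d_0)}.
$$
In particular, for fixed $k$ and $d>d_0$ we have $A_\alpha(\eps)=\eps^{-(2\alpha-1)d/4+O(1)}$ for all small $\eps$,
with an absolute bound on $O(1)$. Also, $A_1(d^{-10})\ge2^d$ for $k=3$ and all large~$d$.
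\end{theorem}
\begin{proof}
In this proof all constants are absolute.
For the upper bound, let $Z$ be the set of points of the lattice $\sqrt{\eps/d}\,\mathbb Z^d$ in the ball~$2U$.
Comparison of volumes gives $M=|Z|\le(C/\eps)^{d/2}$.
Projection onto $U$ does not increase $F_{\bmu}$, so there is an exact barycenter concentrated on~$U$.
Round the coordinates of a point drawn from it to neighboring lattice values, randomly and without bias.
This increases $F_{\bmu}$ by at most $\eps/4$.
The function $F_{\bmu}$ is convex and continuous on $\PP(Z)$.
On this set $|F_{\bmu}-F_{\bnu}|\le2d_K(\bmu,\bnu)$ by the gluing lemma,
because $|y-\cdot|^2$ is $6$-Lipschitz on $U$ for $y\in2U$.
Lemma~\ref{l-min} with $J=1$, $P_1={\rm id}$ and $\eta=c\eps/(d\ell)$ gives $\eps$-barycenters $\pi[F_{\bmu}]$.
With $t=d_K(\bmu,\bnu)/\eta$ they satisfy
$$
d_K(\pi[F_{\bmu}],\pi[F_{\bnu}])\le C\min(\sqrt t,\sqrt M\,t)\le CM^{\alpha-1/2}t^\alpha,
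$$
as required.

For the lower bound, let $D=d-d_0$, where $d_0$ is determined below, and let $m$ be the power of two in $[a,2a)$.
Take the sets $V_1,V_2,V_3$ and $E$ constructed for three marginals with $n=m^D$. Then $T=D\log_2m\le d\ell$.
We shall embed the vertices in $\RR^d$ so that the quadratic cost singles out~$E$.

Call two vertices adjacent if they are different coordinates of one point of~$E$.
A triple $(v_1,v_2,v_3)$ of pairwise adjacent vertices belongs to~$E$.
Indeed, $E$ contains a point $(v_1,o,v_3)$. Both $o$ and $v_2$ are occurrences of the unknown of $v_1$
in the equation of $v_3$, so $o=v_2$.

Every vertex $v$ belongs to an equation, whose label we denote by $(t(v),\iota(v))$.
Split $\iota(v)$ into $D$ blocks of $\log_2m$ bits and read each block as a binary fraction.
This gives a point $\xi(v)\in[0,1]^D$, and different indices $\iota$ give points at distance at least~$1/m$.
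If $u$ and $v$ are adjacent, their equations have a common unknown.
Hence $\iota(u)$ and $\iota(v)$ can differ only in the bits with numbers $t(v)-1$, $t(v)$, $t(v)+1$.
Let $P_t\colon\RR^D\to\RR^3$ list the distinct coordinates whose blocks contain the bits $t-1,t,t+1$,
padded with zeros if necessary. Thus $\xi(u)$ and $\xi(v)$ agree in all coordinates not listed by $P_{t(v)}$.

A vertex has at most six neighbors, and an equation has at most eight vertices.
So we can color the vertices with $44$ colors in such a way that distinct vertices with a common neighbor or
a common equation have different colors. For $u\in V_i$, $v\in V_j$, $i<j$, set
$$
g(u,v)=|\xi(u)-\xi(v)|^2+g_0(u,v),
$$
where $g_0$ is defined as follows. If $u$ has no neighbor in $V_j$ of the color of $v$, then $g_0(u,v)=1$.
Otherwise this neighbor $v^*$ is unique, and with $t^*=t(v^*)$ we put
$$
g_0(u,v)=4(t^*-t(v))^2+|P_{t^*}\xi(v^*)-P_{t(v)}\xi(v)|^2-|P_{t^*}\xi(u)-P_{t(v)}\xi(v)|^2 .
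$$
If $t(v)\ne t^*$, then $g\ge4-3=1$. If $t(v)=t^*$, then $g=|\xi(v^*)-\xi(v)|^2$, which vanishes only for $v=v^*$.
So $g=0$ on adjacent pairs and $g\ge m^{-2}$ on all other pairs. Therefore, the function
$$
G(v_1,v_2,v_3)=g(v_1,v_2)+g(v_1,v_3)+g(v_2,v_3)
$$
vanishes on $E$ and is at least $m^{-2}$ off~$E$.

When $u$ and the color of $v$ are fixed, $g_0(u,v)$ is a polynomial of degree at most two in the four variables
$(t(v),P_{t(v)}\xi(v))$, with coefficients bounded by $CT^2$. Using one coordinate for each monomial and each color,
we can write
$$
g_0(u,v)=-2\langle a_{ij}(u),b_{ij}(v)\rangle
$$
with vectors in $\RR^{15\cdot44}$ of norm at most $CT^2$.
Let $d_0=3\cdot15\cdot44+2$. For a vertex $v$ define $p(v)\in\RR^d$ as follows.
It starts with $\xi(v)$. Next comes one block for each pair $i<j$, equal to $a_{ij}(v)$ if $v\in V_i$,
to $b_{ij}(v)$ if $v\in V_j$, and to zero otherwise.
The last two coordinates are the indicators of the terminal vertices of $V_1$ and of~$V_3$.
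Then $|p(v)|\le\rho=CT^2$, and for $u\in V_i$, $v\in V_j$, $i<j$,
\begin{equation}\label{gram}
g(u,v)=|\xi(u)|^2+|\xi(v)|^2-2\langle p(u),p(v)\rangle .
\end{equation}

Let $\nu_i^x\in\PP(U)$ be the image of $\mu_i^x$ under $p/\rho$ for $i\le3$, and let $\nu_i^x=\delta_0$ for $i>3$.
For a triple $e=(v_1,v_2,v_3)$ put $y_i=p(v_i)/\rho$ for $i\le3$, $y_i=0$ for $i>3$, and
$\overline y(e)=k^{-1}\sum_iy_i$. By (\ref{gram}), there are functions $\chi_i$ on $V_i$ such that for all $y\in\RR^d$
\begin{equation}\label{split}
\frac1k\sum_{i=1}^k|y-y_i|^2=|y-\overline y(e)|^2+\frac{G(e)}{(k\rho)^2}+\sum_{i=1}^3\chi_i(v_i).
\end{equation}
Set $r=1/(4k\rho m)$. The point $\overline y(e_\iota)$ is at least $4r$ away from $\overline y(e)$
for every other $e\in E$. This is seen from the first $D$ coordinates if $e=e_\jmath$ for some $\jmath\ne\iota$,
and from the last two coordinates otherwise.
Since $m<2a$ and $T\le d\ell$, a large $C_0$ ensures that
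$$
r\ge5000\,T^2\sqrt\eps,\qquad\hbox{hence}\quad 2\eps/r^2\le\theta .
$$

Let $\beta^x$ be any $\eps$-barycenter of $\bnu^x$, and set
$$
\psi_\iota(y)=\min\bigl\{1,(2-|y-\overline y(e_\iota)|/r)_+\bigr\},\qquad \varphi_\iota(x)=\int\psi_\iota\,d\beta^x .
$$
Let $x$ be admissible. Taking the image under $\overline y$ of a plan concentrated on $E$, we see from (\ref{split}) that
$\min F_{\bnu^x}\le\sum_i\int\chi_i\,d\mu_i^x$.
By the gluing lemma there is a random pair $(Y,e)$, where $Y$ has law $\beta^x$ and $e$ has a law
$\sigma\in\Pi(\bmu^x)$, such that each pair $(Y,y_i)$ is an optimal coupling for $W_2(\beta^x,\nu_i^x)$.
Then (\ref{split}) gives
$$
\EE\bigl[\,|Y-\overline y(e)|^2+(k\rho)^{-2}G(e)\bigr]\le\eps .
$$
So with probability at least $1-\eps/r^2$ we have $e\in E$ and $|Y-\overline y(e)|\le r$.
On this event $\psi_\iota(Y)$ is the indicator of the equality $e=e_\iota$, for every~$\iota$.
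Since $\sum_\iota\psi_\iota\le1$, we obtain $\sum_\iota|\varphi_\iota(x)-\sigma(e_\iota)|\le2\eps/r^2\le\theta$.

Thus Proposition~\ref{p-had} applies. The sums $r\sum\pm\psi_\iota$ are $1$-Lipschitz, so there are $x,x'$ with
$$
d_K(\beta^x,\beta^{x'})\ge r\kappa\sqrt n,\qquad d_K(\bnu^x,\bnu^{x'})\le4\kappa .
$$
Consequently,
$$
A_\alpha(\eps)\ge\frac r4\,\kappa^{1-\alpha}\sqrt n\ge\frac{r}{4\sqrt{80}\,T}\,n^{\alpha-1/2}\ge\sqrt\eps\,n^{\alpha-1/2},
$$
and $n\ge a^{d-d_0}$.
\end{proof}

The image of an $\eps$-optimal plan for the cost $k^{-2}\sum_{i<j}|y_i-y_j|^2$ under the arithmetic mean
is an $\eps$-barycenter. Hence the lower bound of Theorem~\ref{t-bar} also holds for selections of plans with this cost.

Finally, we verify that three marginals are really needed for the exponents to grow with~$d$.
We use entropic transport with relaxed marginal conditions, as in \cite{CPSV},
followed by a rounding step similar to that of~\cite{AWR}. No attempt is made to optimize the bound.

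\begin{proposition}\label{p-two}
Every $1$-Lipschitz function $h$ on $U\times U$ admits an $\eps$-optimal selection
with Lipschitz constant at most $Cd^2\ell\,\eps^{-3}$, where $C$ is absolute.
The same bound holds for $\eps$-barycenters of two measures.
\end{proposition}
\begin{proof}
Use a random grid with $s=\eps/(4\sqrt d)$. It suffices to keep $M\le(C/\eps)^d$ cubes, all lying in~$3U$.
We may assume that $0\le\widehat h\le4$.
By (\ref{grid}) and (\ref{lift}), it is enough to find $\eps/2$-optimal plans for $\widehat h$
that depend on their marginals $p,q$ with Lipschitz constant $C\eps^{-2}\log M$ in variation,
and then to lift them and average over the shift.
By extension by continuity, it suffices to treat strictly positive $p$ and~$q$.

Let $\tau=c\eps$ and $\eta=c\eps/\log M$. Let $(f,g)$ minimize
$$
\frac1\tau\sum_up_ue^{-\tau f_u}+\frac1\tau\sum_vq_ve^{-\tau g_v}+\eta\sum_{u,v}\pi_{uv},\qquad
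\pi_{uv}=p_uq_v\exp\frac{f_u+g_v-\widehat h_{uv}}\eta .
$$
This function is coercive and has positive definite Hessian, so the minimizer is unique and smooth in $(p,q)$.
At the minimizer, $\pi$ has marginals $\widetilde p_u=p_ue^{-\tau f_u}$ and $\widetilde q_v=q_ve^{-\tau g_v}$. Hence
$$
(1+\tau\eta)f_u=-\eta\log\sum_vq_v\exp\frac{g_v-\widehat h_{uv}}\eta,
$$
and similarly for~$g$. So $f$ and $g$ oscillate by at most~$4$.
Since $\widetilde p$ and $\widetilde q$ have equal masses, it follows that $|f_u-g_v|\le8$ for all $u,v$.
Together with $-\max g\le(1+\tau\eta)f_u\le4-\min g$ this gives $|f|\le6$, and likewise $|g|\le6$.

Differentiate along a segment in $(p,q)$. Then $\dot\pi_{uv}=\pi_{uv}(\alpha_u+\beta_v)$, where
$\alpha_u=\dot p_u/p_u+\dot f_u/\eta$ and $\beta_v=\dot q_v/q_v+\dot g_v/\eta$. The first marginal condition becomes
$$
(1+\tau\eta)\widetilde p_u\alpha_u+\sum_v\pi_{uv}\beta_v=(1+\tau\eta)e^{-\tau f_u}\dot p_u .
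$$
Thus $(1+\tau\eta)\sum\widetilde p_u|\alpha_u|\le\sum\widetilde q_v|\beta_v|+C\|\dot p\|$.
Adding the symmetric inequality, we obtain
$$
\|\dot\pi\|\le\sum\widetilde p_u|\alpha_u|+\sum\widetilde q_v|\beta_v|\le\frac{C}{\tau\eta}(\|\dot p\|+\|\dot q\|).
$$
By (\ref{prod}), the plan
$$
\pi^*=e^{-6\tau}\pi+(p-e^{-6\tau}\widetilde p)\odot(q-e^{-6\tau}\widetilde q)\in\Pi(p,q)
$$
has the required Lipschitz constant, and $\|\pi^*-\pi\|\le C\tau$.

To estimate its cost, write $\widehat h_{uv}=f_u+g_v-\eta\log(\pi_{uv}/(p_uq_v))$ and let
$V=\sum f_up_u+\sum g_vq_v$. Since $\pi_{uv}\le e^{6\tau}p_u$ and $-\sum q_v\log q_v\le\log M$, every plan in $\Pi(p,q)$
has cost at least $V-\eta(6\tau+\log M)$.
Since $ze^{-\tau z}\le z$ for real $z$ and $-z\log z\le1$ for $z>0$, the cost of $\pi$ is at most $V+\eta$.
Hence $\pi^*$ is $\eps/2$-optimal if $c$ is small.

For barycenters, take $h(x,y)=|x-y|^2/4$ and the image of the selected plan under the mapping $(x,y)\mapsto(x+y)/2$.
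\end{proof}

\begin{remark}
\rm
In both lower bounds the two tuples being compared differ only in one marginal, and only at two of its atoms.
In Theorem~\ref{t-bar} their distance in variation is also at most $4\kappa$.
So that lower bound remains valid when the marginals are compared in variation and the barycenters in the
Kantorovich metric.

The logarithmic factors and the constant $d_0$ are certainly not optimal.
For $k=2$ we have not determined the best exponent of $1/\eps$ in the Lipschitz constant on~$Q$.
Theorem~\ref{t-up} and Proposition~\ref{p-two}, after rescaling, show that it is at most $\min((d+1)/2,3)$.
We do not know whether it equals $1$ in every dimension.
\end{remark}

\end{document}
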